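# A short proof of the global convergence theorem for the derivative-free spectral residual method

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the main theorem of La Cruz, Martínez and Raydan on the DF-SANE method for nonlinear systems $F(x)=0$. For continuously differentiable $F$, the theorem says that the residual is orthogonal to the gradient of its squared norm at every limit point of a certain subsequence of the iterates. The proof uses no estimates over blocks of iterations, no sequences of rejected steps and no Mean Value Theorem. It requires only that $F$ be continuous, and differentiable at the limit point under consideration. One more paragraph extends the conclusion, under the same assumptions, to the limit points of the whole sequence.

## 1 Introduction

We are concerned with the convergence theory of a derivative-free method for the problem

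$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$.

La Cruz, Martínez and Raydan [9] proposed the DF-SANE algorithm for large instances of (1). It moves along $\pm F(x_k)$, starts from a steplength of Barzilai–Borwein type [1], and backtracks in both directions until a nonmonotone test is passed. Their main result [9, Theorem 1] is that, if $F$ is continuously differentiable, then

$$\langle F(x_*),J(x_*)^tF(x_*)\rangle=0 \tag{2}$$

at every limit point $x_*$ of a specified subsequence $\{x_k\}_{k\in K}$.

The closest later analysis known to us is that of Birgin and Martínez [2], who allow more general directions and acceleration steps. Other nonmonotone derivative-free schemes for (1) are studied in [3, 7]. Complexity bounds for a class of such schemes, assuming a Lipschitz Jacobian, are given in [5]. For a variant of DF-SANE, a counterpart of the theorem is stated for the whole sequence in [4, Appendix H.4].

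In this paper we deduce the theorem from two elementary facts: the reference values of the line search converge, and the number of backtrackings is bounded near any point that violates (2). The complete proof consists of Propositions 1 and 2 and Theorem 1. The algorithm, the range of its parameters and the set $K$ are those of [9], and no boundedness of the iterates is assumed.

The remaining results are not needed for that proof. They remove the restriction to $K$ and recover the other three theorems of [9].

**Notation.**

- $J(x)$ is the Jacobian of $F$ at a point $x$ where $F$ is differentiable.
- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm.
- $\mathbb N=\{0,1,2,\dots\}$. For an infinite set $K\subset\mathbb N$, $\lim_{k\in K}$ is the limit as $k\to\infty$ within $K$.

## 2 The nonmonotone line-search strategy

Let $f$ be the merit function, and let $\bar f_k$ be the largest of its last $M$ values. The iterates of DF-SANE and the accepted steplengths $\alpha_k$ satisfy

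$$f(x_{k+1})\le \bar f_k+\eta_k-\gamma\alpha_k^2f(x_k). \tag{3}$$

The reference value $\bar f_k$ is due to Grippo, Lampariello and Lucidi [6], and the summable tolerance $\eta_k$ comes from Li and Fukushima [10]. A convergence proof based on (3) has two tasks.

The first is to show that $\alpha_k^2f(x_k)\to0$ along $K$. In [9] this is done by an induction inside each block of $M$ iterations, followed by a summation over the blocks. Lemma 3.1 of [2] also uses an induction over a block. It produces some subsequence along which $\alpha_k$ or $f(x_k)$ tends to zero, rather than the prescribed one. We only observe that $\bar f_k$ converges, and then read (3) at the indices where the maximum is attained. This is the opening move of [6], combined with the usual device of adding the tail of a convergent series.

The second task, which takes most of the work in [9], is to pass from small steps to (2). That proof extracts a sequence of rejected steps in each direction and shows that both tend to zero. It then reduces the two admissible merit functions to one by means of auxiliary bounds, applies the Mean Value Theorem in each direction, and distinguishes the signs of the spectral coefficient. Finally it takes limits, using the continuity of $J$. The most compact version of this argument that we know is [2, Lemma 3.2], which treats the squared norm with residuals bounded away from zero. It still needs nested subsequences, both sequences of rejected steps, two applications of the Mean Value Theorem and the continuity of $J$.

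These steps arise because the iterate and the steplength are sent to their limits together. We avoid them by fixing the number $m$ of backtrackings first, looking only at $x_*$, and letting the iterate approach $x_*$ afterwards. This order of reasoning is borrowed from Polak's treatment of the Armijo rule [11]. In DF-SANE the trial steps are not determined by the current point, and the two directions are reduced independently. However, all the step sizes that can occur after $m$ reductions lie in one compact interval that excludes zero, and this is enough. As a result, we examine one direction and compute one derivative at one point.

## 3 Model algorithm and convergence

Throughout this section $F:\mathbb R^n\to\mathbb R^n$ is continuous, $p\in\{1,2\}$ and

$$f(x)=\|F(x)\|^p.$$

The fixed parameters are an integer $M\ge1$, numbers

$$0<\gamma<1,\qquad 0<\sigma_{\min}<\sigma_{\max}<\infty,\qquad 0<\tau_{\min}<\tau_{\max}<1,$$

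and a summable sequence $\{\eta_k\}$ of positive numbers. The initial point $x_0$ is arbitrary. Iteration $k$ of the method of [9] is as follows.

**Algorithm DF-SANE.**

**Step 1.** Select any $\sigma_k$ with $\sigma_{\min}\le|\sigma_k|\le\sigma_{\max}$. Put $\alpha_+=\alpha_-=1$ and

$$\bar f_k=\max\{f(x_i)\mid \max\{0,k-M+1\}\le i\le k\}.$$

**Step 2.** Submit the pairs

$$(z,\alpha)=(x_k-\alpha_+\sigma_kF(x_k),\ \alpha_+)\quad\text{and}\quad(z,\alpha)=(x_k+\alpha_-\sigma_kF(x_k),\ \alpha_-),$$

in this order, to the test

$$f(z)\le\bar f_k+\eta_k-\gamma\alpha^2f(x_k). \tag{4}$$

The first pair that passes ends the iteration, with $x_{k+1}=z$ and $\alpha_k=\alpha$. If both fail, multiply each of $\alpha_+,\alpha_-$ by its own factor in $[\tau_{\min},\tau_{\max}]$ and repeat Step 2.

**Remark.** After $m$ reductions, $\alpha_+$ and $\alpha_-$ belong to $[\tau_{\min}^m,\tau_{\max}^m]$.

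**Proposition 1.** *Every iteration terminates, and $\{\bar f_k\}$ converges to some $L\ge0$.*

*Proof.* As $\alpha\to0$, the left side of (4) tends to $f(x_k)$ and the right side tends to $\bar f_k+\eta_k>f(x_k)$. So the iteration terminates and (3) holds. Consequently,

$$\bar f_{k+1}\le\max\{\bar f_k,f(x_{k+1})\}\le\bar f_k+\eta_k .$$

The nonnegative sequence

$$W_k=\bar f_k+\sum_{i\ge k}\eta_i \tag{5}$$

is therefore nonincreasing, and $\bar f_k$ has the same limit as $W_k$. □

**Proposition 2.** *Let $F$ be differentiable at a point $x_*$ where (2) fails. Then there are $m\in\mathbb N$ and a neighborhood $U$ of $x_*$ such that $\alpha_k\ge\tau_{\min}^m$ whenever $x_k\in U$.*

*Proof.* Since (2) fails, $F(x_*)\ne0$, and the derivative of $t\mapsto f(x_*+tF(x_*))$ at $0$ is

$$p\,\|F(x_*)\|^{p-2}\langle F(x_*),J(x_*)F(x_*)\rangle\neq0 .$$

Hence, for one choice of $s\in\{-1,1\}$, the continuous function

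$$\varphi(x,t)=f(x+stF(x))-f(x)+\gamma\,(t/\sigma_{\min})^2f(x)$$

satisfies $\varphi(x_*,0)=0$ and $\partial_t\varphi(x_*,0)<0$. Thus $\varphi(x_*,t)<0$ for all small $t>0$. Fix $m$ so large that this inequality holds on

$$I=[\sigma_{\min}\tau_{\min}^m,\ \sigma_{\max}\tau_{\max}^m].$$

Since $\varphi$ is continuous and $I$ is compact, $x_*$ has a neighborhood $U$ such that $\varphi<0$ on $U\times I$.

Let $x_k\in U$, and suppose that Step 2 is reached after $m$ reductions. One of its two pairs $(z,\alpha)$ has $z=x_k+stF(x_k)$ with $t=\alpha|\sigma_k|\in I$. From $\varphi(x_k,t)<0$ and $t/\sigma_{\min}\ge\alpha$ we get

$$f(z)<f(x_k)-\gamma\alpha^2f(x_k),$$

so this pair satisfies (4). Therefore at most $m$ reductions occur, and $\alpha_k\ge\tau_{\min}^m$. □

We now recall the subsequence used in [9]. For $j\ge1$, let $\nu(j)$ be an index that maximizes $f(x_i)$ over $(j-1)M<i\le jM$. Thus $f(x_{\nu(j)})=\bar f_{jM}$. Put

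$$K=\{\nu(j)-1\mid j\ge1\}.$$

For continuously differentiable $F$, the next statement is Theorem 1 of [9].

**Theorem 1.** *Let $\{x_k\}$ be a DF-SANE sequence. Then (2) holds at every limit point $x_*$ of $\{x_k\}_{k\in K}$ at which $F$ is differentiable.*

*Proof.* For $k=\nu(j)-1$, inequality (3) and Proposition 1 give

$$\gamma\alpha_k^2f(x_k)\le\bar f_k-\bar f_{jM}+\eta_k\longrightarrow0\qquad(j\to\infty).$$

Suppose that (2) fails. By Proposition 2, along indices $k\in K$ with $x_k\to x_*$, the left side is eventually at least $\gamma\tau_{\min}^{2m}f(x_k)$. This tends to $\gamma\tau_{\min}^{2m}f(x_*)>0$, a contradiction. □

This completes the proof of the main theorem. We show next that the set $K$ can be dispensed with. The idea is the backward induction of [6]. Jia and Wang [8, Proposition 4.1] use a version of it that allows unbounded iterates, for proximal gradient methods. Here we take limits before the induction, which then involves only $M+1$ points.

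**Theorem 2.** *Let $x_*$ be any limit point of a DF-SANE sequence $\{x_k\}_{k\in\mathbb N}$. Then $f(x_*)=L$. If $F$ is differentiable at $x_*$, then (2) holds.*

*Proof.* Write $x_{k+1}=x_k+t_kF(x_k)$, where $|t_k|=\alpha_k|\sigma_k|\le\sigma_{\max}$. Choose an infinite set $K_1$ along which $x_k\to x_*$ and $t_{k+i}$ converges to some $\theta_i$ for each $i=0,\dots,M-1$. By continuity, $x_{k+i}$ has a limit $y_i$ along $K_1$ for $i=0,\dots,M$, with $y_0=x_*$. Taking limits in the recurrence and in (3), where $\alpha_k\ge|t_k|/\sigma_{\max}$, we find

$$y_{i+1}=y_i+\theta_iF(y_i),\qquad f(y_{i+1})\le L-\gamma(\theta_i/\sigma_{\max})^2f(y_i)\qquad(0\le i<M).$$

Therefore

$$f(y_{i+1})=L\ \Longrightarrow\ \theta_iF(y_i)=0\ \Longrightarrow\ y_i=y_{i+1}. \tag{6}$$

Now $\max\{f(y_1),\dots,f(y_M)\}=\lim_{k\in K_1}\bar f_{k+M}=L$. Applying (6) repeatedly, from an index that attains this maximum down to $y_0$, we obtain $f(x_*)=L$ and $\theta_0F(x_*)=0$. If $F$ were differentiable at $x_*$ and (2) failed, we would have $F(x_*)\ne0$ and, by Proposition 2, $|\theta_0|\ge\sigma_{\min}\tau_{\min}^m>0$. This is impossible. □

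The following consequences contain Corollary 1 and Theorem 2 of [9], respectively.

**Corollary 1.** *Let $F$ be differentiable at a limit point $x_*$ of a DF-SANE sequence, with $\langle J(x_*)v,v\rangle\ne0$ for all $v\neq0$. Then $F(x_*)=0$.*

*Proof.* By Theorem 2, $v=F(x_*)$ satisfies $\langle J(x_*)v,v\rangle=0$. □

**Corollary 2.** *If some limit point of a DF-SANE sequence solves (1), then $L=0$ and $F(x_k)\to0$.*

*Proof.* Theorem 2 gives $L=0$, and $0\le f(x_k)\le\bar f_k$. □

**Remark.** In Proposition 2, differentiability served only to obtain $\varphi(x_*,t)<0$ for small $t>0$. A negative upper Dini derivative of $f$ along $sF(x_*)$ does the same, and it also forces $F(x_*)\neq0$. So, for merely continuous $F$, the proof of Theorem 2 shows that every limit point satisfies

$$\limsup_{t\downarrow0}\frac{f(x_*+stF(x_*))-f(x_*)}{t}\ge0\qquad\text{for } s=1 \text{ and } s=-1 .$$

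We finish with the two local results, Theorems 3 and 4 of [9]. Each of the original proofs shows that the iterates cannot cross an annulus around the solution. With the monotone sequence (5), that argument needs to be made only once.

**Lemma 1.** *Let $\varepsilon>0$, and let $x_*$ be a solution of (1) with no other solution in $\|x-x_*\|\le\varepsilon$. There are $r\in(0,\varepsilon)$ and $\beta>0$ such that, for every DF-SANE sequence and every $q\in\mathbb N$,*

$$\|x_q-x_*\|<r\ \text{ and }\ W_q<\beta\quad\Longrightarrow\quad\|x_k-x_*\|<r\ \text{ for all }k\ge q .$$

*Proof.* Every iteration satisfies

$$\|x_{k+1}-x_*\|\le\|x_k-x_*\|+\sigma_{\max}\|F(x_k)\|. \tag{7}$$

By continuity, choose $r\in(0,\varepsilon)$ such that $\|x-x_*\|+\sigma_{\max}\|F(x)\|\le\varepsilon$ whenever $\|x-x_*\|<r$. Let $\beta>0$ be the minimum of $f$ on the annulus $r\le\|x-x_*\|\le\varepsilon$.

Suppose that $W_q<\beta$, $k\ge q$ and $\|x_k-x_*\|<r$. Then $\|x_{k+1}-x_*\|\le\varepsilon$ by (7). Since $f(x_{k+1})\le W_{k+1}\le W_q<\beta$, the point $x_{k+1}$ is not in the annulus. Hence $\|x_{k+1}-x_*\|<r$, and the claim follows by induction. □

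**Theorem 3.** *If an isolated solution $x_*$ of (1) is a limit point of a DF-SANE sequence, then $x_k\to x_*$.*

*Proof.* Take $\varepsilon$, $r$ and $\beta$ as in Lemma 1. By Corollary 2, $W_k\to0$, so the lemma applies for some $q$. The sequence is then bounded and its limit points lie within distance $r$ of $x_*$. By Corollary 2 they are solutions, so they all equal $x_*$. □

**Theorem 4.** *Let $F(x_*)=0$ and $\varepsilon>0$. Suppose that, whenever $0<\|x-x_*\|\le\varepsilon$, $F$ is differentiable at $x$ and $\langle J(x)F(x),F(x)\rangle\ne0$. Then, for fixed parameters (including $\{\eta_k\}$), there is $\delta>0$ such that every DF-SANE sequence with $\|x_0-x_*\|<\delta$ converges to $x_*$.*

*Proof.* There is no other solution in $\|x-x_*\|\le\varepsilon$, so Lemma 1 provides $r$ and $\beta$. Fix $q$ with $\sum_{i\ge q}\eta_i<\beta/2$. By (7) and induction, $x_0,\dots,x_q$ all tend to $x_*$ as $x_0\to x_*$, uniformly over the choices made in the algorithm. Hence there is $\delta>0$ such that $\|x_0-x_*\|<\delta$ implies $\|x_q-x_*\|<r$ and $\bar f_q<\beta/2$, and so $W_q<\beta$. By Lemma 1, the sequence is bounded and its limit points lie within distance $r$ of $x_*$. By Theorem 2, none of them differs from $x_*$. □

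## 4 Conclusions

The global convergence theorem for DF-SANE follows from the convergence of $\bar f_k$ and a local bound on the number of backtrackings. For continuous $F$ and either merit function, we have shown that:

1. The orthogonality relation (2) holds at every limit point where $F$ is differentiable, whether or not that point comes from the subsequence indexed by $K$.
2. All limit points have the same residual norm. If one of them is a solution, the residuals tend to zero.
3. The two local convergence theorems of [9] follow, under their respective isolation hypotheses, from these facts and one lemma.

As in [9], only the bounds on $|\sigma_k|$ are used. The argument therefore says nothing about the practical advantage of the spectral steplength, and it gives no rate of convergence.
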